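\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\T}{\mathrm{\scriptscriptstyle T}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bnu}{\boldsymbol{\nu}}
\newcommand{\bSigma}{\boldsymbol{\Sigma}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ave}{ave}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\cov}{Cov}
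\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{\bf Free Fisher Information and the Limits of Elliptical Sliced Inverse Regression in Spherical Normal Scale Mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Elliptical sliced inverse regression (ESIR) replaces both covariance matrices of sliced inverse regression (SIR) by multivariate Kendall's tau matrices. We study its error in estimating the central subspace when the covariates are a spherical normal scale mixture with finite variance and a mild condition on small scales. Let the dimension $p$, the number of slices $H$ and the slice size $l$ diverge, with $n=Hl$ and $p/n\to0$. Over single index models whose signal is bounded below, the worst-case squared error has exact order $1/H+p/n$. Thus the rate $p/n$ holds uniformly if and only if a slice contains $O(p)$ observations. Large slices are also costly in a fixed single index model. If $l/p\to\infty$ and the law of the inverse regression curve has no atoms, the rate $p/n$ requires this law to have finite free Fisher information $\Phi$, that is, a density in $L^3$. One smooth turning point of the curve can violate this requirement. For normal covariates and finite $\Phi$, the squared error in this regime is at least $(\Phi-1-o_p(1))p/n$. The constant is sharp, and it equals that of SIR only for the semicircle law. For any fixed structural dimension, under the coverage condition, we also find the limiting error when $l/p$ has a finite limit, and show that with normal covariates ESIR never improves on SIR to first order.
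\end{abstract}

\begin{quote}
\noindent{\sl Keywords}: Central subspace; Free Fisher information; Lower bound; Multivariate Kendall's tau; Number of slices; Sliced inverse regression.

\noindent{\sl MSC2020 subject classifications}: Primary 62H12; secondary 62G20, 46L54
\end{quote}

\section{Introduction}

Consider a response $Y\in\R$ that depends on covariates $\bX\in\R^p$ only through $\bB^\T\bX$, where $\bB$ is a $p\times K$ matrix. Sufficient dimension reduction seeks the smallest such column space $\col(\bB)$, the central subspace. Sliced inverse regression (SIR, \citealp{Li1991}) sorts $n$ observations by $Y$ into $H$ slices of size $l$ and applies principal component analysis to the standardized slice means. For fixed $p$, \citet{HsingCarroll1992} and \citet{ZhuNg1995} established its root-$n$ behavior over a wide range of slice sizes, and \citet{ZhuMiaoPeng2006} allowed $p$ to diverge. \citet{Lin2018} identified $p/n\to0$ as the threshold for consistency. The minimax theory of \citet{Lin2021} and \citet{Huang2023} shows that, for normal covariates with fixed $K$ and fixed signal strength, the optimal squared error is of order $p/n$ and SIR attains it.

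For heavy-tailed covariates, \citet{ZCZ2018} proposed elliptical sliced inverse regression (ESIR). Following the use of the multivariate Kendall's tau matrix in principal component analysis by \citet{HanLiu2018}, they employ this matrix twice: to standardize the covariates and to combine the slice means. They state consistency under two moments, a stability condition on the inverse regression curve and $p\log p=o(n^{1/2})$. They recommend a moderate number of slices, and in their single index simulations ESIR is almost as accurate as SIR under normality. \citet{Solea2026} developed a related method for functional data. We know of no published lower bound or limiting constant for the subspace error of ESIR. The closest result in spirit is that of \citet{MagyarTyler2014}, who showed that the spatial sign covariance matrix of an elliptical sample is asymptotically inadmissible. Slice means, however, are not an elliptical sample. They lie close to a curve, and this changes rates as well as constants.

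In this paper we ask how far the theory of ESIR can be improved. We work with spherical normal scale mixtures with finite variance, under the conditions in Section~\ref{s2}, and let $p,H,l\to\infty$ with $p/n\to0$. The answer depends on the ratio $l/p$. If it is bounded, the squared error is $O_p(p/n)$ with no smoothness assumption, and we obtain the limiting constant when the ratio converges. If it is unbounded, this rate cannot hold uniformly: over single index models whose signal is bounded below, the worst-case squared error has exact order
\[
\frac1H+\frac pn=\frac{l+p}{n}.
\]
The worst case occurs already for smooth, strictly increasing inverse regression curves.

For a fixed single index model and $l/p\to\infty$, the obstruction is a quantity from free probability. SIR weights each slice by the value of the inverse regression curve $m(Y)$. ESIR behaves like an unweighted average of the slopes between pairs of slice means, so its weight is a Hilbert transform of the law of $m(Y)$. The second moment of this weight is the free Fisher information $\Phi$ of \citet{Voiculescu1993,Voiculescu1998}. When $m(Y)$ has no atoms, we prove that the rate $p/n$ fails if $\Phi=\infty$, as happens in a simple volatility model. For normal covariates and $\Phi<\infty$, the best constant in this regime is $\Phi-1$, whereas that of SIR is $1/\mathrm{Var}\{m(Y)\}-1$. The comparison of the two methods is therefore the free Cram\'er--Rao inequality, with equality only at the semicircle law.

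Section~\ref{s2} describes the model and the estimator, and Section~\ref{s3} defines $\Phi$ for general $K$. The main theorems are in Section~\ref{s4}, followed by examples in Section~\ref{s5} and a discussion in Section~\ref{s6}. Proofs are collected in Section~\ref{s7}.

\section{Background}\label{s2}

\subsection{Normal scale mixtures}

We observe $n=Hl$ independent copies of $(\bX,Y)$ and use the following conditions, with $K<p$ fixed and known.
\begin{enumerate}
\item[(C1)] $\bX=\bmu+s\bZ$, where $\bZ\sim N_p(0,\bI_p)$ and $s>0$ is independent of $\bZ$. The law of $s$ is fixed, with $\E s^2=1$ and $\E s^{-K-2}<\infty$.
\item[(C2)] $Y=f(T,\epsilon)$, where $T=\bB^\T(\bX-\bmu)$, $\bB^\T\bB=\bI_K$, and $\epsilon$ is independent of $(s,\bZ)$. The distribution function $F$ of $Y$ is continuous.
\item[(C3)] The curve $m=m(Y)=\E(T|Y)$ has a nonsingular covariance matrix $\Lambda$.
\end{enumerate}
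Condition (C1) includes the normal law ($s=1$) and the rescaled multivariate $t$ laws with more than two degrees of freedom. Condition (C3) is the usual coverage condition. Except in Theorem~\ref{t3}, the law of $(s,T,Y)$ does not change with $n$. Limits are taken along sequences of triples $(p,H,l)$, and a tilde denotes an independent copy.

\subsection{Multivariate Kendall's tau and ESIR}

The Kendall's tau matrix of points $x_1,\dots,x_N$ is
\[
\ave\frac{(x_i-x_j)(x_i-x_j)^\T}{\|x_i-x_j\|^2},
\]
where $\ave$ is the average over pairs of distinct indices. We write $\ave_j$ for the average over $j\ne i$ with $i$ fixed. Let $\widehat\bM$ be this matrix for $\bX_1,\dots,\bX_n$. ESIR computes the slice means of $\widehat\bM^{-1/2}(\bX_i-\bar\bX)$, takes the $K$ leading eigenvectors of their Kendall's tau matrix, and multiplies them by $\widehat\bM^{-1/2}$ to obtain $\widehat\bB$. Its loss is
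\[
L_n=\tfrac12\|\mathbf P_{\widehat\bB}-\mathbf P_{\bB}\|_F^2,
\]
the sum of the squared sines of the principal angles. For $K=1$ this is one minus the criterion $R^2$ of \citet{ZCZ2018}.

There is a reason for taking a spherical scatter matrix in (C1). With scatter $\bSigma$, the population target of ESIR is $\bM^{-1}\bSigma\col(\bB)$, where $\bM=\E\widehat\bM$. By Proposition~2 of \citet{Durre2016}, $\bM$ is proportional to a nonsingular $\bSigma$ only if $\bSigma$ is proportional to $\bI_p$. Hence the Fisher consistency stated in Theorem~1 of \citet{ZCZ2018} holds for every $\bB$ only in the spherical case. Our lower bounds show what is lost even when this bias is absent. We use none of the theorems of that paper.

\section{The Kendall score of the inverse regression curve}\label{s3}

Suppose that the law of $m$ has no atoms. For a Lipschitz function $\varphi:\R^K\to\R$, put
\[
\bM_0=\E\frac{(m-\widetilde m)(m-\widetilde m)^\T}{\|m-\widetilde m\|^2},\qquad
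\Gamma(\varphi)=\bM_0^{-1}\E\frac{\{\varphi(m)-\varphi(\widetilde m)\}(m-\widetilde m)}{\|m-\widetilde m\|^2}.
\]
The matrix $\bM_0$ is positive definite by (C3). We call $\psi:\R^K\to\R^K$ the \emph{Kendall score} if $\E\|\psi(m)\|^2<\infty$ and
\begin{equation}\label{score}
\Gamma(\varphi)=\E\{\varphi(m)\psi(m)\}\quad\text{for all bounded Lipschitz }\varphi.
\end{equation}
Set $\Phi=\E\|\psi(m)\|^2$, and $\Phi=\infty$ if there is no score. By the Riesz representation theorem, $\Phi<\infty$ if and only if $\|\Gamma(\varphi)\|^2/\E\varphi(m)^2$ is bounded. Applying \eqref{score} to truncated coordinate functions gives $\E\{\psi(m)m^\T\}=\bI_K$. Hence
\begin{equation}\label{CR}
\Phi=\tr\Lambda^{-1}+\E\|\psi(m)-\Lambda^{-1}m\|^2 .
\end{equation}

For $K=1$, $\psi$ is Voiculescu's conjugate variable, $\Phi$ is the free Fisher information, and \eqref{CR} is the free Cram\'er--Rao inequality. The next lemma is known; see \citet{Voiculescu1993,Voiculescu1998} and \citet[Chapter~8]{MingoSpeicher2017}, where the necessity of an $L^3$ density is credited to Belinschi and Bercovici. We recall the short proof in Section~\ref{s7}.

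\begin{lemma}\label{l1}
Let $K=1$, and let $m$ have no atoms and variance $\lambda$. Then $\Phi<\infty$ if and only if $m$ has a density $\varrho\in L^3(\R)$. In that case
\[
\Phi=\frac{4\pi^2}{3}\int\varrho^3,\qquad
\psi(x)=\lim_{\delta\downarrow0}\E\frac{2(x-m)}{(x-m)^2+\delta^2}\quad\text{in }L^2(\varrho\,dx).
\]
Moreover, $\Phi=1/\lambda$ if and only if $m$ has a semicircle law.
\end{lemma}

\section{Asymptotic loss of elliptical sliced inverse regression}\label{s4}

Define
\[
w(s)=\E\Big(\frac{2}{s^2+\widetilde s^2}\,\Big|\,s\Big),\qquad v(Y)=\E(s^2|Y).
\]
Both equal one for normal covariates. We begin with the lower bound for large slices.

\begin{theorem}\label{t1}
Assume {\rm(C1)--(C3)} and that $m(Y)$ has no atoms. Let $H\to\infty$ and $p/l\to0$.
\begin{enumerate}
\item[\rm(i)] If $\Phi=\infty$, then $nL_n/p\to\infty$ in probability. Here $p$ may be bounded.
\item[\rm(ii)] Let $\Phi<\infty$ and $p\to\infty$. Suppose that $\bX$ is normal or that $y\mapsto m(y)$ is one-to-one. Then $\PP(nL_n/p\ge x)\to1$ for every
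\[
x<V_0:=\E\{s^2\|\psi(m)-w(s)T\|^2\}.
\]
For normal covariates, $V_0=\Phi-K$.
\end{enumerate}
\end{theorem}

No smoothness of the curve is assumed, and $H$ may diverge at any speed subject to $H=o(n/p)$. The next theorem treats smaller slices. For $0<\gamma\le\infty$, put
\[
\Omega_\gamma=\frac{1}{\|m-\widetilde m\|^2/\gamma+v(Y)+v(\widetilde Y)},\qquad
\psi_\gamma(Y)=2\big[\E\{\Omega_\gamma(m-\widetilde m)(m-\widetilde m)^\T\}\big]^{-1}\E\{\Omega_\gamma(m-\widetilde m)|Y\}.
\]

\begin{theorem}\label{t2}
Assume {\rm(C1)--(C3)}. Let $p,H,l\to\infty$, $p/n\to0$ and $p/l\to\gamma\in(0,\infty]$. Then, in probability,
\[
nL_n/p\to V_\gamma:=\E\{s^2\|\psi_\gamma(Y)-w(s)T\|^2\}<\infty.
\]
If $K=1$, $\bX$ is normal and $m$ has a density in $L^3$, then $V_\gamma\to\Phi-1$ as $\gamma\downarrow0$. In this case the bound of Theorem~\ref{t1}{\rm(ii)} is attained along some sequence with $p/l\to0$.
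\end{theorem}

Thus, under (C1), two moments do suffice for ESIR. The dimension may grow as fast as $p=o(n)$, and the stability condition can be dropped. We now turn to uniform guarantees. For $K=1$ and a fixed law of $s$, let $\mathcal P_\kappa$ be the class of models satisfying (C1), (C2) and
\[
\sup_y|\E\{T\,1(Y\le y)\}|>\kappa .
\]
Every single index model satisfying (C3) belongs to some $\mathcal P_\kappa$ with $\kappa>0$. The supremum never exceeds $\E|T|/2$, so the following theorem covers every possible signal level.

\begin{theorem}\label{t3}
Let $K=1$, $0<\kappa<\E|T|/2$, $p,H,l\to\infty$ and $p/n\to0$.
\begin{enumerate}
\item[\rm(i)] Along every sequence of models in $\mathcal P_\kappa$, $L_n=O_p(1/H+p/n)$.
\item[\rm(ii)] There are a constant $c>0$, depending only on $\kappa$ and the law of $s$, and a sequence of models in $\mathcal P_\kappa$ such that
\[
\PP\{L_n\ge c(1/H+p/n)\}\to1 .
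\]
In these models $Y$ is uniform on $[0,1]$, $m$ is strictly increasing, and each derivative of $m$ is bounded uniformly in $n$.
\end{enumerate}
\end{theorem}

Since (ii) holds along every sequence, its probability exceeds $1/2$ once $\min(p,H,l,n/p)$ is large enough. In particular, with $p$ and $H$ large but fixed, ESIR is not uniformly consistent over $\mathcal P_\kappa$ as $n\to\infty$.

For normal covariates we can compare ESIR with SIR for all slice sizes at once, and quantify the failure of the rate $p/n$ in a fixed model. Write $L_n^{\rm SIR}$ for the loss of SIR with the same slices.

\begin{theorem}\label{t4}
Assume {\rm(C1)--(C3)} with $s=1$. Let $p,H,l\to\infty$ and $p/n\to0$.
\begin{enumerate}
\item[\rm(i)] $nL_n^{\rm SIR}/p\to\tr\Lambda^{-1}-K$ in probability, while $nL_n/p\ge\tr\Lambda^{-1}-K-o_p(1)$.
\item[\rm(ii)] Suppose that, for some $u_0\in(0,1)$, $k\ge2$ and vectors $m_0$ and $m_1\neq0$,
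\[
m\{F^{-1}(u_0+t)\}=m_0+t^km_1+o(t^k)\qquad(t\downarrow0),
\]
and that $\E\{\|T\|^2\,|\,F(Y)=u\}$ is bounded near $u_0$. If $p/l\to0$ and $H^{2k}p/l\to\infty$, then for some $c>0$,
\[
\PP\Big\{L_n\ge c\,\frac pn\Big(\frac lp\Big)^{1-3/(2k)}\Big\}\to1 .
\]
\end{enumerate}
\end{theorem}

The constant for SIR is the diverging-$p$ form of the classical variance formula (see \citealp{DuanLi1991}, for $K=1$). It is included only for the comparison.

\section{Examples}\label{s5}

In this section $K=1$, $\epsilon\sim N(0,1)$, $p,H,l\to\infty$ and $p/n\to0$.

\medskip\noindent Model (A):
\[
Y=T+\sigma\epsilon,\qquad s=1.
\]
Here $m\sim N(0,\lambda)$ with $\lambda=1/(1+\sigma^2)$, so $\Phi=2\pi/(3\sqrt3\lambda)$. The constant of SIR is $\sigma^2$. If $l/p\to\infty$, the constant of ESIR is at least
\[
\frac{2\pi}{3\sqrt3}(1+\sigma^2)-1\approx0.209+1.209\,\sigma^2 .
\]
At $\sigma=0.5$ this is about twice the constant of SIR, and the ratio is unbounded as $\sigma\to0$.

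\medskip\noindent Model (B):
\[
Y=\sigma(T)\,\epsilon,
\]
where the volatility $\sigma(\cdot)$ is strictly increasing and lies between two positive constants. The response has a continuous positive density, and
\[
m(y)=\frac{\E[T\sigma(T)^{-1}\exp\{-y^2/(2\sigma(T)^2)\}]}{\E[\sigma(T)^{-1}\exp\{-y^2/(2\sigma(T)^2)\}]}.
\]
This is a smooth function of $y^2$ with derivative $-\frac12\cov\{T,\sigma(T)^{-2}|Y=y\}>0$. Hence $m(Y)$ has no atoms, and $\PP\{|m(Y)-m(0)|\le r\}\ge cr^{1/2}$ for small $r$. An $L^3$ density would make this probability $O(r^{2/3})$ by H\"older's inequality, so $\Phi=\infty$.

For every scale law in (C1), ESIR therefore has the rate $p/n$ in this model when $l=O(p)$, and loses it when $l/p\to\infty$. For normal covariates Theorem~\ref{t4}(ii) applies with $k=2$. For instance, $H\asymp(n/p)^{1/4}$ gives a loss of order at least $(p/n)^{13/16}$, while SIR with the same slices has loss $O_p(p/n)$.

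\medskip\noindent Model (C): given $T$, the response has density
\begin{equation}\label{sign}
1+\sgn(T)\,g(y),\qquad 0\le y\le1,
\end{equation}
where $|g|\le1$ and $\int_0^1g=0$. Then $Y$ is uniform and independent of $(s,|T|)$, and $m(y)=\E|T|\,g(y)$. Taking $g$ to be the quantile function of the semicircle law on $[-1,1]$ shows that the equality case of Lemma~\ref{l1} occurs. Taking $g$ nearly flat on an interval gives the models of Theorem~\ref{t3}(ii).

\section{Discussion}\label{s6}

The Kendall's tau matrix gives two nearly equal slice means as much weight as two distant ones, although the direction of their difference is mostly noise. The noise in a slice mean has length of order $(p/l)^{1/2}$. When $l=O(p)$ it keeps the denominators away from zero, and ESIR has the rate $p/n$ under two moments. When $l/p\to\infty$ this protection disappears. Our results therefore suggest choosing the slice size to be of the order of $p$. The single index simulations of \citet{ZCZ2018} have $l/p=4$, which may explain why they show little loss.

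Several questions remain open. We have proved that $V_0$ is attained only for normal covariates and $K=1$, and Theorem~\ref{t4}(ii) has no matching upper bound here. We have not treated bounded $l$, infinite variance or nonspherical scatter.

\section{Proofs}\label{s7}

\subsection{Proof of Lemma \ref{l1}}

Let $G(z)=\E(z-m)^{-1}$ and write $G(x+i\delta)=g_\delta(x)-i\pi\varrho_\delta(x)$. Then $\varrho_\delta(x)=\E P_\delta(x-m)$, where $P_\delta$ is the Poisson kernel. Cauchy's theorem gives $\int G(x+i\delta)^3dx=0$, and the imaginary part of this identity is
\begin{equation}\label{cube}
3\int g_\delta^2\varrho_\delta=\pi^2\int\varrho_\delta^3 .
\end{equation}
If a score exists, \eqref{score} with $\varphi(x)=(z-x)^{-1}$ gives $G(z)^2=\E\{\psi(m)/(z-m)\}$. Thus $2g_\delta(x)\varrho_\delta(x)=\E\{\psi(m)P_\delta(x-m)\}$. By the Cauchy--Schwarz inequality, $4\int g_\delta^2\varrho_\delta\le\Phi$. So $\varrho_\delta$ is bounded in $L^3$, and $m$ has an $L^3$ density.

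Conversely, let $\varrho\in L^3$. Then $\varrho_\delta\to\varrho$ in $L^3$. By the theorem of M.~Riesz, $2g_\delta$ has a limit $\psi$ in $L^3$, hence also in $L^2(\varrho\,dx)$. By antisymmetry and dominated convergence, $\E\{2g_\delta(m)\varphi(m)\}\to\Gamma(\varphi)$. So $\psi$ is the score, and \eqref{cube} gives the value of $\Phi$.

Finally, if $\Phi=1/\lambda$, then $\psi(m)=m/\lambda$ by \eqref{CR}. This gives $\lambda G^2=zG-1$, the equation of the semicircle law. The converse follows by computing $\int\varrho^3$. \qed

\subsection{Notation and preliminary lemmas}

By equivariance we take $\bmu=0$ and $\bB=(\bI_K,0)^\T$. Put $q=p-K$ and $\gamma_n=q/l$, and split $\bX_i$ into $T_i\in\R^K$ and $W_i\in\R^q$. Given $\cF=\sigma\{(s_i,T_i,Y_i):i\le n\}$, the $W_i$ are independent $N_q(0,s_i^2\bI_q)$ vectors. If $p\to\infty$, the law of large numbers for $\chi^2_q$, applied to each column, gives
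\begin{equation}\label{chi}
\Big\|\frac1n\sum_iW_i\eta_i^\T\Big\|_F^2=(1+o_p(1))\,\frac pn\cdot\frac1n\sum_is_i^2\|\eta_i\|^2
\end{equation}
for all $\cF$-measurable $\eta_i\in\R^K$.

Let $h(i)$ be the slice containing observation $i$, and let a bar with subscript $h$ denote a slice average. Write $t_h$, $v_h$ and $z_h$ for the slice averages of $T_i$, $s_i^2$ and $\|T_i\|^2/s_i^2$. The last of these variables is $\chi^2_K$, so $H^{-1}\sum_hz_h^2=O_p(1)$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{vz}
\|t_h-t_{h'}\|^2\le(v_h+v_{h'})(z_h+z_{h'}).
\end{equation}
The \emph{blocks} of a symmetric $p\times p$ matrix are its upper left $K\times K$, lower left $q\times K$ and lower right $q\times q$ submatrices, in this order. For matrices, $\|\cdot\|$ is the spectral norm.

\begin{lemma}\label{l2}
Let $H,l\to\infty$ and let $U=U(s,T,Y)$ be integrable. Then
\[
\E\,\frac1n\sum_i|\bar U_{h(i)}-\E(U_i|Y_i)|\to0 .
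\]
Consequently, the joint empirical law of the slice averages of finitely many such variables converges weakly, in probability, to the law of their conditional means given $Y$.
\end{lemma}

\begin{proof}
The left side is subadditive in $U$ and at most $2\E|U|$. By approximation in $L^1$, it suffices to treat two cases. If $U$ is a Lipschitz function of $F(Y)$, the left side is $O(1/H)$, because the ranges of $F(Y_i)$ over the slices have total length at most one. If $U$ is bounded and $\E(U|Y)=0$, conditioning on the responses shows that it is $O(l^{-1/2})$.
\end{proof}

We need one standard inequality. Let $U_{ij}$, $i<j\le N$, be uniform on the unit sphere of $\R^d$ and independent along any family of disjoint pairs. Then
\begin{equation}\label{sphere}
\E\|d\ave U_{ij}U_{ij}^\T-\bI_d\|\le C\{(d/N)^{1/2}+d/N\}.
\end{equation}
For an average of $\lfloor N/2\rfloor$ independent terms this is the sub-Gaussian covariance bound of \citet[Theorem~4.7.1]{Vershynin2018}. The average over all pairs is a mixture of such averages \citep{Hoeffding1963}, so \eqref{sphere} follows by convexity.

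\begin{lemma}\label{l3}
Let $q\ge10$. Consider $N$ points $(x_i,\xi_i)$, with fixed $x_i\in\R^K$ and independent $\xi_i\sim N_q(0,\sigma_i^2\bI_q)$, $\sigma_i>0$. Let $\ba,\bb,\bc$ be the blocks of their Kendall's tau matrix. Put
\begin{gather*}
\Delta_{ij}=x_i-x_j,\quad D_{ij}=\xi_i-\xi_j,\quad \delta_{ij}^2=q(\sigma_i^2+\sigma_j^2),\quad \omega_{ij}=(\|\Delta_{ij}\|^2+\delta_{ij}^2)^{-1},\\
\ba_0=\ave\omega\Delta\Delta^\T,\qquad\bb_0=\ave\omega D\Delta^\T,\qquad e_{ij}=\|\Delta_{ij}\|\delta_{ij}^3\omega_{ij}^2 .
\end{gather*}
Then
\begin{gather*}
\E\|\ba-\ba_0\|\le\frac{C\tr\ba_0}{q^{1/2}},\qquad \E\|\bc\|\le\frac Cq+\frac CN,\qquad\E\|\bb_0\|_F^2\le\frac{4\tr\ba_0}{N},\\
\E\|\bb-\bb_0\|_F^2\le\frac{C}{qN^2}\sum_i(\ave_je_{ij})^2\le\frac{C\tr\ba_0}{qN}.
\end{gather*}
\end{lemma}

\begin{proof}
Since $\bc\preceq\ave DD^\T/\|D\|^2$, the bound on $\bc$ follows from \eqref{sphere}. For a fixed pair write $\|D\|^2=\delta^2\chi$, where $q\chi\sim\chi_q^2$. Then
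\[
\Big|\frac1{\|\Delta\|^2+\|D\|^2}-\omega\Big|\le\delta^2\omega^2\frac{|1-\chi|}{\min(1,\chi)},\qquad
\E\frac{(1+\chi)(1-\chi)^2}{\min(1,\chi)^2}\le\frac Cq .
\]
As $\delta^2\omega\le1$, this bounds $\ba-\ba_0$. The summands of $\bb-\bb_0$ are odd in $D_{ij}$, hence centered, and have $L^2$ norms at most $Cq^{-1/2}e_{ij}$. Summands from disjoint pairs are independent. Applying the Cauchy--Schwarz inequality to pairs that share an index gives the first bound on $\bb-\bb_0$. The second follows from $e^2\le\omega\|\Delta\|^2$ and Jensen's inequality. The same argument applies to $\bb_0$, whose summands have squared $L^2$ norms $\delta^2\omega^2\|\Delta\|^2\le\omega\|\Delta\|^2$.
\end{proof}

\begin{lemma}\label{l4}
Let $p/n\to0$ and $\bQ=p\widehat\bM$. Then $\|\bQ-\bI_p\|=O_p(\sqrt{p/n})$. If also $p\to\infty$, the lower left block $\bnu$ of $\bQ$ satisfies
\[
\bnu=\bnu_0+o_p(\sqrt{p/n}),\qquad\bnu_0=\frac1n\sum_iw(s_i)W_iT_i^\T .
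\]
\end{lemma}

\begin{proof}
The differences $\bX_i-\bX_j$ are spherical, so the first claim follows from \eqref{sphere}. For the second, apply Lemma~\ref{l3} to the points $(T_i,W_i)$ given $\cF$. Put $\tau_{ij}^2=s_i^2+s_j^2$ and $\zeta_{ij}=(T_i-T_j)/\tau_{ij}\sim N_K(0,\bI_K)$. Then $\E\tr\ba_0\le K/q$, so $\E\|\bnu-p\bb_0\|_F^2=O(1/n)$. Also $p\bb_0=n^{-1}\sum_iW_i\eta_i^\T$, where
\[
s_i\eta_i=\frac pq\ave_j\frac{2(s_i/\tau_{ij})\zeta_{ij}}{1+\|\zeta_{ij}\|^2/q}.
\]
This differs from $\ave_j2(s_i/\tau_{ij})\zeta_{ij}$ by $O(1/q)$ in $L^2$. The terms of the latter average have second moments at most $4K$. Given $(s_i,T_i)$, they are independent with mean $s_iw(s_i)T_i$. Hence $\E\{s_i^2\|\eta_i-w(s_i)T_i\|^2\}\to0$, and \eqref{chi} completes the proof.
\end{proof}

\begin{lemma}\label{l5}
Let $\bS=\sum_jy_jy_j^\T$ have blocks $\ba,\bb,\bc$, with $\alpha=\lambda_{\min}(\ba)>0$. Let $\bQ$ be symmetric with lower left block $\bnu$, and put $\varepsilon=\|\bQ-\bI_p\|$. Let $\bS'=\sum_jr_jy_jy_j^\T$ with $|r_j-1|\le\varepsilon$. Suppose that $\varepsilon=o_p(1)$, $\|\ba\|=O_p(\alpha)$ and $\|\bc\|=o_p(\alpha)$. Then the loss $L$ of the $K$ leading eigenvectors of $\bQ^{-1}\bS'$ satisfies
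\[
L^{1/2}=(1+o_p(1))\|\bb\ba^{-1}-\bnu\|_F+o_p(\varepsilon).
\]
\end{lemma}

\begin{proof}
Let $\ba',\bb',\bc'$ be the blocks of $\bS'$. By the Cauchy--Schwarz inequality,
\[
\|\bb\|\le(\|\ba\|\|\bc\|)^{1/2}=o_p(\alpha),\qquad\|\bb'-\bb\|\le\varepsilon(\|\ba\|\|\bc\|)^{1/2}=o_p(\varepsilon\alpha).
\]
Thus $\bQ^{-1/2}\bS'\bQ^{-1/2}=\mathrm{diag}(\ba,0)+o_p(\alpha)$. By the Davis--Kahan theorem, with probability tending to one the estimated space is spanned by the columns of $(\bI_K,\Theta^\T)^\T$, where $\|\Theta\|=o_p(1)$. In particular $L=(1+o_p(1))\|\Theta\|_F^2$. This space is invariant under $\bQ^{-1}\bS'$, so for some $K\times K$ matrix $R$,
\[
\ba'+\bb'^\T\Theta=(\bQ_{11}+\bnu^\T\Theta)R,\qquad\bb'+\bc'\Theta=(\bnu+\bQ_{22}\Theta)R .
\]
The first equation gives $R=\ba+o_p(\alpha)$. The second then gives
\[
\Theta=\bb\ba^{-1}-\bnu+o_p(\|\Theta\|+\|\bb\ba^{-1}\|+\varepsilon).
\]
Since $\|\bnu\|\le\varepsilon$, the claim follows.
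\end{proof}

From now on, the notation of Lemma~\ref{l3} refers to the slice means $(t_h,\bar W_h)$ given $\cF$, so that $\delta_{hh'}^2=\gamma_n(v_h+v_{h'})$. Let $\bS$ be their Kendall's tau matrix. The ESIR directions are the leading eigenvectors of $\bQ^{-1}\bS'$, where $\bQ=p\widehat\bM$, $\bS'=\ave dd^\T/(d^\T\bQ^{-1}d)$, and $d$ runs over the differences of slice means. This is the setting of Lemma~\ref{l5}, with $r=\|d\|^2/(d^\T\bQ^{-1}d)$.

\begin{lemma}\label{l6}
Let $p,H,l\to\infty$ and $p/n\to0$, and allow the link to vary with $n$. Suppose that, for some $c>0$,
\begin{equation}\label{signal}
\PP\Big(\min_{\|x\|=1}\ave|x^\T\Delta|\ge c\Big)\to1 .
\end{equation}
Put $r_n=1/H+p/n$,
\[
\widehat\psi_h=2\ba_0^{-1}\ave_{h'}\omega_{hh'}\Delta_{hh'},\qquad\widehat V=\frac1n\sum_is_i^2\|\widehat\psi_{h(i)}-w(s_i)T_i\|^2 .
\]
Then
\begin{equation}\label{exp}
L_n^{1/2}=(p\widehat V/n)^{1/2}+o_p\big(\|\bb_0\ba_0^{-1}\|+\sqrt{p/n}\big)+O_p\big(\|\bb-\bb_0\|/\|\ba_0\|\big).
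\end{equation}
Both remainders are $o_p(r_n^{1/2})$, and $L_n=O_p(r_n)$. For a fixed link, {\rm(C3)} implies \eqref{signal}.
\end{lemma}

\begin{proof}
We have $(\ave|x^\T\Delta|)^2\le(x^\T\ba_0x)\ave\omega^{-1}$ and $\ave\omega^{-1}=O_p(1+\gamma_n)$. By \eqref{vz}, $\tr\ba_0\le\min\{1,O_p(1/\gamma_n)\}$. Hence
\[
\|\ba_0^{-1}\|=O_p(1+\gamma_n),\qquad\tr\ba_0=O_p\{1/(1+\gamma_n)\}.
\]
Lemma~\ref{l3} now gives $\ba\ba_0^{-1}=\bI_K+o_p(1)$ and
\[
\|\bc\|\|\ba_0^{-1}\|=O_p(1/q+1/H+1/l+q/n)=o_p(1),
\]
so Lemma~\ref{l5} applies. Since $(1+\gamma_n)/H\le r_n$, Lemma~\ref{l3} also gives
\[
\|\bb_0\ba_0^{-1}\|^2=O_p(r_n),\qquad\|\bb-\bb_0\|^2/\|\ba_0\|^2=O_p(r_n/q).
\]
Finally, $\bb_0\ba_0^{-1}=n^{-1}\sum_iW_i\widehat\psi_{h(i)}^\T$, so \eqref{chi} yields $\|\bb_0\ba_0^{-1}-\bnu_0\|_F^2=(1+o_p(1))p\widehat V/n$. With Lemma~\ref{l4}, these facts prove the claims about $L_n$. For a fixed link, Lemma~\ref{l2} shows that $\ave|x^\T\Delta|\to\E|x^\T(m-\widetilde m)|$ uniformly over unit vectors $x$. The limit has a positive minimum by (C3).
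\end{proof}

\subsection{Proof of Theorem \ref{t1}}

The remainder in Lemma~\ref{l6} is too large when $p/l\to0$. We argue instead in the spirit of the Cram\'er--Rao bound: we isolate one normal component of the data and compute how the estimator responds to it.

\emph{Step 1: reduction.} We have $\E\ave\|D\|^2=2\gamma_n\to0$. By Lemma~\ref{l2}, the empirical law of the $t_h$ tends to the law of $m$, which has no atoms. Therefore pair averages of bounded functions that are continuous off the diagonal converge to their population values, and
\begin{equation}\label{small}
\ave\min(1,\|D\|/\|\Delta\|)=o_p(1).
\end{equation}
Here every $\Delta$ is nonzero almost surely, since $T$ has a density. It follows that $\ba\to\bM_0$ and $\tr\bc\to0$ in probability. Lemmas~\ref{l4} and~\ref{l5} give
\begin{equation}\label{red}
L_n^{1/2}=(1+o_p(1))\|\bb\bM_0^{-1}-\bnu\|_F+o_p(\sqrt{p/n}).
\end{equation}

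\emph{Step 2: a normal component.} Call a bounded variable $U=U(s,T,Y)$ \emph{admissible} if $J=\E(U^2/s^2)>0$ and $\E(U|Y)=\varphi(m)$ for a bounded Lipschitz $\varphi$. Put
\[
u_i=U_i-\bar U_{h(i)}+\varphi(t_{h(i)}),\qquad J_n=\frac1n\sum_i\frac{u_i^2}{s_i^2}.
\]
The $u_i$ are bounded and $\cF$-measurable, with slice averages $\varphi(t_h)$. By Lemma~\ref{l2}, $n^{-1}\sum_i|u_i-U_i|=o_p(1)$. The variables $s^{-2}$ and $w(s)\|T\|\le2\|T\|/s^2$ are integrable, so in probability
\begin{equation}\label{lln}
J_n\to J,\qquad\frac1n\sum_iu_iw(s_i)T_i\to\E\{Uw(s)T\}.
\end{equation}
Define
\[
\theta=\frac1{nJ_n}\sum_i\frac{u_i}{s_i^2}W_i,\qquad W_i^*=W_i-u_i\theta .
\]
Given $\cF$, the vector $\theta$ is $N_q\{0,\bI_q/(nJ_n)\}$ and is uncorrelated with every $W_i^*$. It is therefore conditionally independent of $W^*=(W_i^*)_{i\le n}$. Also $\|\theta\|=O_p(\sqrt{p/n})=o_p(1)$.

\emph{Step 3: the response.} Let $\Psi(x)=x/(1+\|x\|^2)$ for $x\in\R^q$. Then
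\[
\bb=\ave\Psi\Big(\frac{D}{\|\Delta\|}\Big)\frac{\Delta^\T}{\|\Delta\|},\qquad\|\nabla\Psi(x)-\bI_q\|\le3\min(1,\|x\|).
\]
Let $\bb^*$ be the same matrix computed from $W^*$. Passing from $W^*$ to $W$ adds $\theta\{\varphi(t_h)-\varphi(t_{h'})\}/\|\Delta\|$ to the argument of $\Psi$. This increment has norm at most $C\|\theta\|$, however close $t_h$ and $t_{h'}$ are. Consequently,
\[
\Big\|\bb-\bb^*-\theta\ave\frac{\{\varphi(t_h)-\varphi(t_{h'})\}\Delta^\T}{\|\Delta\|^2}\Big\|
\le C\|\theta\|\ave\min\Big(1,\frac{\|D\|}{\|\Delta\|}+C\|\theta\|\Big).
\]
The right side is $o_p(\|\theta\|)$ by \eqref{small}. Hence
\begin{equation}\label{resp}
\bb\bM_0^{-1}=\bb^*\bM_0^{-1}+\theta\,\Gamma(\varphi)^\T+o_p(\sqrt{p/n}).
\end{equation}
By the inequality of \citet{Anderson1955}, adding a fixed vector to a centered normal vector makes its norm stochastically larger. Thus, for any number $A$ and any vector $x$ determined by $(\cF,W^*)$,
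\begin{equation}\label{And}
nJ_n\|x+A\theta\|^2\ \text{ is stochastically at least }\ A^2\chi^2_q .
\end{equation}

\emph{Step 4: proof of} (i). Since $s^{-2}$ decreases and $\exp\{-\|t\|^2/(2s^2)\}$ increases in $s$, Chebyshev's association inequality gives
\[
\E(s^{-2}|T=t)=\frac{\E[s^{-K-2}\exp\{-\|t\|^2/(2s^2)\}]}{\E[s^{-K}\exp\{-\|t\|^2/(2s^2)\}]}\le\frac{\E s^{-K-2}}{\E s^{-K}}=:C_s .
\]
As $s$ and $Y$ are independent given $T$, also $\E(s^{-2}|Y)\le C_s$. Take $U=\varphi(m)$, so that $J\le C_s\E\varphi(m)^2$. If $\Phi=\infty$, then for some coordinate $j$ the ratio $\Gamma_j(\varphi)^2/J$ can be made arbitrarily large. Apply \eqref{And} to column $j$ of \eqref{resp}. Since $p\le(K+1)q$ and $\sup_{q\ge1}\PP(\chi_q^2\le tq)\to0$ as $t\downarrow0$, we obtain $(n/p)\|\bb\bM_0^{-1}\|_F^2\to\infty$ in probability. As $\|\bnu\|=O_p(\sqrt{p/n})$, \eqref{red} proves (i).

\emph{Step 5: proof of} (ii). Put $R=\psi(m)-w(s)T$, which is square integrable. The matrix $\bnu_0$ is linear in $W$. By Lemma~\ref{l4}, \eqref{score}, \eqref{lln} and \eqref{resp}, column $j$ of $\bb\bM_0^{-1}-\bnu$ equals
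\[
x+\E(UR_j)\,\theta+o_p(\sqrt{p/n}),
\]
with $x$ determined by $(\cF,W^*)$. By \eqref{And}, its squared norm is at least $[\{\E(UR_j)\}^2/J-o_p(1)]p/n$. We may choose $U$ separately for each column. It remains to show that
\begin{equation}\label{dense}
\sup_{U\text{ admissible}}\frac{\{\E(UR_j)\}^2}{\E(U^2/s^2)}\ge\E(s^2R_j^2).
\end{equation}
This is trivial if $R_j=0$, so assume otherwise.

Suppose that $m$ is one-to-one, and let $U^0=s^2R_j1(s^2|R_j|\le N)$. The ratio in \eqref{dense} at $U^0$ increases to $\E(s^2R_j^2)$ as $N\to\infty$. We can write $\E(U^0|Y)=\varphi_0(m)$ with $\varphi_0$ bounded and Borel. Choose bounded Lipschitz $\varphi$ with $\varphi(m)\to\varphi_0(m)$ in $L^2$. Then $U=U^0+(\varphi-\varphi_0)(m)$ is admissible. Its ratio tends to that of $U^0$, because $R_j\in L^2$ and $\E(s^{-2}|Y)\le C_s$.

Suppose instead that $s=1$. Let $T_j^N$ be $T_j$ truncated at $\pm N$, and take $U=\varphi(m)-T_j^N+\E(T_j^N|Y)$. Letting $N\to\infty$ and $\varphi(m)\to\psi_j(m)-\E(T_j|Y)$ in $L^2$ gives $U\to R_j$ in $L^2$, which proves \eqref{dense}. In this case $V_0=\Phi-2\tr\E\{\psi(m)m^\T\}+K=\Phi-K$. \qed

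\subsection{Proof of Theorem \ref{t2}}

Here $r_n=O(p/n)$, so by Lemma~\ref{l6} it suffices to prove $\widehat V\to V_\gamma$. Let $g_h$ be the slice average of $s_i^2w(s_i)T_i$. Since $s^2w(s)\le2$, we have $\|g_h\|\le2(v_hz_h)^{1/2}$. Expanding the square,
\[
\widehat V=\frac1H\sum_h\big(v_h\|\widehat\psi_h\|^2-2g_h^\T\widehat\psi_h\big)+\frac1n\sum_is_i^2w(s_i)^2\|T_i\|^2 .
\]
The last term converges by the law of large numbers. Put $\omega'=\gamma_n\omega=(\|\Delta\|^2/\gamma_n+v_h+v_{h'})^{-1}$. The first term is a function of the pair averages of $\omega'\Delta\Delta^\T$ and $\omega'\Delta g_h^\T$, and of the triple average of
\[
v_h\,\omega'_{hh'}\omega'_{hh''}\Delta_{hh'}\Delta_{hh''}^\T .
\]
It is continuous wherever the first of these averages is nonsingular.

Each summand is a continuous function of $1/\gamma_n$ and of the vectors $(t_h,v_h,g_h)$ involved, on the set where the $v_h$ are positive. By Lemma~\ref{l2}, the empirical law of these vectors tends to the law of $(m,v(Y),\E\{s^2w(s)T|Y\})$, and $v(Y)>0$. By \eqref{vz},
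\[
\omega'\|\Delta\|^2\le z_h+z_{h'},\qquad v_h^{1/2}\omega'\|\Delta\|\le(z_h+z_{h'})^{1/2}.
\]
So each summand is bounded by $C(z_h+z_{h'}+z_{h''})$, and $H^{-1}\sum_hz_h^2=O_p(1)$ provides uniform integrability. All three averages therefore converge to their finite population values. The first limit is nonsingular by (C3). Hence $\widehat V\to V_\gamma<\infty$.

If $K=1$ and $s=1$, then
\[
\psi_\gamma(Y)=\E\Big\{\frac{2(m-\widetilde m)}{(m-\widetilde m)^2+2\gamma}\,\Big|\,Y\Big\}\Big/\E\frac{(m-\widetilde m)^2}{(m-\widetilde m)^2+2\gamma}.
\]
When $m$ has an $L^3$ density, Lemma~\ref{l1} shows that $\psi_\gamma(Y)\to\psi(m)$ in $L^2$ as $\gamma\downarrow0$. So $V_\gamma\to\Phi-1$. A diagonal argument gives a sequence with $p/l\to0$ along which $nL_n/p\to\Phi-1$ in probability. \qed

\subsection{Proof of Theorem \ref{t3}}

(i) For each model choose $y$ with $|\E\{T1(Y\le y)\}|>\kappa$. By Chebyshev's inequality, $|n^{-1}\sum_iT_i1(Y_i\le y)|\ge\kappa-o_p(1)$. The observations with $Y_i\le y$ fill a number of complete slices and part of one more. That part contributes at most $H^{-1/2}(n^{-1}\sum_iT_i^2)^{1/2}=o_p(1)$. Thus $H^{-1}\sum_h|t_h|\ge\kappa-o_p(1)$. The overall mean $\bar T$ is $o_p(1)$, so
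\[
\ave|\Delta|\ge\frac1H\sum_h|t_h-\bar T|\ge\kappa-o_p(1).
\]
This is \eqref{signal}, and Lemma~\ref{l6} proves (i).

(ii) Put $e=\E|T|\le1$ and choose $\eta\in(0,1/6)$ with $e(1-\eta)(1/2-\eta)>\kappa$. Let $g_0$ be infinitely differentiable and nondecreasing on $[0,1]$, with $g_0(1-y)=-g_0(y)$ and $g_0=-(1-\eta)$ on $[0,1/2-\eta]$. Use model \eqref{sign} with
\[
g(y)=g_0(y)+\eta\delta_n(y-1/2),\qquad\delta_n=\min(1,\gamma_n^{1/2}).
\]
Taking $y=1/2$ in the definition of $\mathcal P_\kappa$ shows that the model belongs to this class. Its curve $m=eg$ has the stated properties, and is linear on $[0,1/3]$ with slope $x_n=e\eta\delta_n$. Since $p/(n\delta_n^2)\ge\max(p/n,1/H)$, Lemma~\ref{l6} reduces the claim to
\begin{equation}\label{goal}
\PP(\widehat V\ge c/\delta_n^2)\to1 .
\end{equation}
The statements below hold with probability tending to one.

We first bound $\widehat V$ below by a constant. Choose $s_0,\pi_0>0$ so that each of the events
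\[
\{s\ge s_0,\ w(s)|T|\le1\},\qquad\{s\ge s_0,\ w(s)|T|\ge3\}
\]
has probability at least $2\pi_0$. The pairs $(s_i,|T_i|)$ are independent of the responses. So at least half of the slices contain at least $\pi_0l$ observations of each kind. In such a slice, all observations of one of the two kinds satisfy $|\widehat\psi_h-w(s_i)T_i|\ge1$. Hence $\widehat V\ge c_1:=s_0^2\pi_0/2$. This proves \eqref{goal} when $\gamma_n\ge1$.

Now let $\delta_n^2=\gamma_n<1$. Call a slice \emph{good} if $v_h\le2$ and $t_h$ is within $x_n/100$ of the slice average of $m(Y_i)$. Given the responses, $v_h$ is an average of $l$ independent copies of $s^2$, and $t_h$ has variance at most $1/l=\delta_n^2/q$. So all but $o_p(H)$ slices are good. There are thus at least $H/10$ good slices with all responses in $[0,1/9]$, and at least $H/10$ with all responses in $[2/9,1/3]$.

The set $\mathcal J=\{h:t_h\le m(1/6)\}$ contains the first group and misses the second. A pair with one slice from each group has $x_n/12\le|\Delta|\le\delta_n$ and $\omega\ge1/(5\delta_n^2)$. In $\sum_{h\in\mathcal J}\widehat\psi_h$, the pairs inside $\mathcal J$ cancel and all remaining terms are negative. Since $\ba_0\le1$,
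\[
\frac1n\sum_i|\widehat\psi_{h(i)}|\ge\frac{2}{H^2}\sum_{h\in\mathcal J,\,h'\notin\mathcal J}\omega_{hh'}|\Delta_{hh'}|\ge\frac{c_2}{\delta_n}.
\]
By the Cauchy--Schwarz inequality and $\E s^{-2}<\infty$, this gives $n^{-1}\sum_is_i^2\widehat\psi_{h(i)}^2\ge c_3^2/\delta_n^2$. Also $n^{-1}\sum_is_i^2w(s_i)^2T_i^2\le4+o_p(1)$. Therefore
\[
\widehat V^{1/2}\ge\max(c_1^{1/2},\,c_3/\delta_n-3)\ge c_4/\delta_n,
\]
which is \eqref{goal}. \qed

\subsection{Proof of Theorem \ref{t4}}

Here $v_h=1$, and $\delta^2=2\gamma_n$ is the same for all pairs. We use the three-point symmetrization that \citet{Melnikov1995} introduced for the Cauchy kernel. Write $\omega_x=(\|x\|^2+\delta^2)^{-1}$. Consider a possibly degenerate triangle with sides $x+y+z=0$, area $A$ and $\Pi=\|x\|^2+\|y\|^2+\|z\|^2$. The identity $-2x^\T z=\|x\|^2+\|z\|^2-\|y\|^2$ and Heron's formula give
\[
-\big(\omega_x\omega_y\,x^\T y+\omega_y\omega_z\,y^\T z+\omega_z\omega_x\,z^\T x\big)=(8A^2+\delta^2\Pi/2)\,\omega_x\omega_y\omega_z .
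\]
Summing over all $H^3$ ordered triples of the points $t_h$ yields
\begin{equation}\label{triple}
\sum_h\Big\|\sum_{h'}\omega_{hh'}\Delta_{hh'}\Big\|^2\ge\frac{\delta^2}{6}\sum_{\rm triples}\Pi\,\omega_x\omega_y\omega_z .
\end{equation}
Since $\|y\|^2\le2\|x\|^2+2\|z\|^2$, we have $\delta^2\omega_x\omega_z\le2\omega_y$. Hence
\[
(\|x\|\delta^3\omega_x^2)(\|z\|\delta^3\omega_z^2)\le\delta^4\,\Pi\,\omega_x\omega_y\omega_z .
\]
Inserting this and \eqref{triple} into Lemma~\ref{l3}, we obtain
\[
\E(\|\bb-\bb_0\|_F^2\,|\,\cF)\le\frac{C\delta^2}{qH^2}\sum_h\|\ave_{h'}\omega\Delta\|^2=\frac{C}{2q}\E(\|\bb_0\|_F^2\,|\,\cF).
\]
By \eqref{chi}, it follows that $\|\bb-\bb_0\|=o_p(\|\bb_0\|)$. So the last term of \eqref{exp} is $o_p(\|\bb_0\ba_0^{-1}\|)$.

Put $\widehat\Phi=H^{-1}\sum_h\|\widehat\psi_h\|^2$ and $\widehat\Lambda=H^{-1}\sum_ht_ht_h^\T$. Lemma~\ref{l2} and $H^{-1}\sum_h\|t_h\|^4=O_p(1)$ give $\widehat\Lambda\to\Lambda$ in probability. By antisymmetry, $H^{-1}\sum_h\widehat\psi_ht_h^\T=\bI_K$. Thus $\widehat V=\widehat\Phi-K+o_p(1)$ and, as in \eqref{CR}, $\widehat\Phi\ge\tr\widehat\Lambda^{-1}$. By \eqref{chi}, $\|\bb_0\ba_0^{-1}\|_F^2=(1+o_p(1))p\widehat\Phi/n$. Now \eqref{exp} becomes
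\begin{equation}\label{normal}
nL_n/p=(1+o_p(1))\widehat\Phi-K .
\end{equation}

(i) The bound for ESIR follows from \eqref{normal}. For SIR, apply Lemma~\ref{l5} with $\bQ$ the sample covariance matrix and $\bS=\bS'$ the covariance matrix of the slice means. The usual bounds for normal sample covariance matrices give $\varepsilon=O_p(\sqrt{p/n})$ and $\|\bc\|=O_p(1/l+p/n)$. Moreover $\ba\to\Lambda$, and
\[
\bb\ba^{-1}-\bnu=\frac1n\sum_iW_i\{\ba^{-1}(t_{h(i)}-\bar T)-(T_i-\bar T)\}^\T .
\]
The vectors in braces have mean squared norm $\tr\ba^{-1}-2K+n^{-1}\sum_i\|T_i-\bar T\|^2$, which tends to $\tr\Lambda^{-1}-K$. The claim follows from \eqref{chi}.

(ii) Put $\rho=\delta^{1/k}$, so that $\rho\to0$ and $H\rho\to\infty$. Form one group from the slices whose values $F(Y_i)$ all lie in $(u_0,u_0+\rho]$, and a second from those whose values all lie in $[u_0+2\rho,u_0+3\rho]$. Each group has $(1+o_p(1))H\rho$ members. Given the responses, each of their means $t_h$ has total variance $O(1/l)=o(\delta^2)$. Hence, with probability tending to one, at least $H\rho/2$ means in each group lie within $\delta\|m_1\|$ of the segments
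\[
m_0+[0,1]\,\delta m_1\qquad\text{and}\qquad m_0+[2^k,3^k]\,\delta m_1,
\]
respectively. A triple with one of these means from the first group and two from the second has all sides at most $C\delta$, and a side at least $\delta\|m_1\|$. It therefore has $\delta^2\Pi\omega_x\omega_y\omega_z\ge c/\delta^2$. Since $\ba_0\preceq\bI_K$, \eqref{triple} gives $\widehat\Phi\ge c\rho^3/\delta^2=c\,\delta^{3/k-2}$. As $\delta^2=2q/l$, the result follows from \eqref{normal}. \qed

\end{document}
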